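\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theo}{Theorem}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A Short Proof of Finite Blocklength Achievability for Energy Harvesting AWGN Channels with Infinite Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Shenoy--Sharma lower bound on the code size of an energy harvesting Gaussian channel with an infinite buffer and i.i.d. energy arrivals of finite variance. The proof needs no saving phase, maximal inequality or normal approximation, and it gives a backoff of $O(1/\sqrt{n})$ at any fixed error probability. Changing the encoder and using the central limit theorem, we also find the exact second order term for this model.
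\end{abstract}

\section{Introduction}
The capacity of a channel describes reliable communication when there is no limit on the codeword length. Once the length $n$ and the error probability $\varepsilon$ are fixed, the best rate differs from capacity by an amount called the backoff. Its behaviour for large $n$ was found by Strassen \cite{Strs} for discrete memoryless channels. The additive white Gaussian noise (AWGN) channel is treated in \cite{PPV}.

An energy harvesting transmitter can spend only the energy that it has already collected. With an infinite buffer, the AWGN capacity is the same as under an average power constraint \cite{RSV}, \cite{OU}. For independent and identically distributed (i.i.d.) arrivals of finite variance, Fong, Tan and Yang \cite{FTY} obtained a backoff of $O(\sqrt{(\log n)/n})$. Shenoy and Sharma \cite{SS1} reduced it to $O((\log n)^a/\sqrt{n})$ for every $a>0$, and theirs is the theorem that we reprove. The order $O(1/\sqrt{n})$ was reached later in \cite{SS2}, \cite{FTO} and \cite{FYY}.

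These bounds all use the save and transmit scheme of \cite{OU}. The transmitter is silent at first, and one shows that with high probability the buffer does not run out at any later time. This is done by Kolmogorov's maximal inequality in \cite{SS1}, \cite{SS2}, by concentration bounds in \cite{FTY}, \cite{FTO}, and by an escape probability estimate in \cite{FYY}. A scheme without a saving phase is also analyzed in \cite{FYY}, by counting the symbols that cannot be sent. That analysis gives $O(\sqrt{(\log n)/n})$.

In this paper the buffer may run out any number of times. The transmitter starts at once and truncates each symbol to the available energy. Our observation is that truncation can be accounted for by a single number, \emph{the energy left in the buffer after the last symbol}, whose second moment is bounded in one line. The saving phase and the outage event disappear, as do the Berry--Esseen theorem, the Taylor expansion and the change of blocklength used in \cite{SS1}. Only the inequalities of Markov and Chebyshev remain, and the resulting bound is explicit for every $n$.

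The ingredients are known. Truncated Gaussian signalling is due to Rajesh, Sharma and Viswanath \cite{RSV}, who used it to achieve capacity (see also \cite{DSR}). The threshold decoder is Shannon's \cite{Shan}, and its use when the output does not follow the assumed law is standard in mismatched decoding \cite{Mis}. Squaring the buffer recursion is Kingman's device from queueing theory \cite{King}. Chebyshev's inequality already takes the place of the Berry--Esseen theorem in \cite{FTY}.

Section \ref{prem} describes the model and states the results. Section \ref{proof1} contains the whole proof of the main theorem. Section \ref{proof2} is a supplement, in which the same codebook and decoder yield the exact second order term. We close with some remarks in Section \ref{conc}.

\section{Preliminaries}\label{prem}
Logarithms are natural and $\Phi$ is the standard normal distribution function. Bold letters denote vectors, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

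\subsection{AWGN without energy harvesting}
At time $k$ the channel maps the input $\hat{X}_k\in\mathbb{R}$ to
\begin{equation*}
W_k=\hat{X}_k+\zeta_k,
\end{equation*}
where the $\zeta_k$ are i.i.d. $\mathcal{N}(0;\sigma^2)$. Under a power constraint $P$, the capacity and the dispersion are \cite{PPV}
\begin{equation*}
C_G(P)=\frac12\log\Big(1+\frac{P}{\sigma^2}\Big),\quad
V_G(P)=\frac{P(P+2\sigma^2)}{2(P+\sigma^2)^2}.
\end{equation*}
We use these expressions only as notation.

\subsection{AWGN with energy harvesting}
We work with the harvest-use-store (HUS) model of \cite{SS1}. The energy arrivals $Y_k\ge0$ are i.i.d. copies of $Y$. The arrivals, the noise and the uniformly distributed message are independent. The input $\hat{X}_k$ is a function of the message and of $Y_1,\dots,Y_k$. The buffer is infinite and starts from $B_1=0$, and
\begin{equation}
\hat{X}_k^2\le B_k+Y_k,\qquad B_{k+1}=B_k+Y_k-\hat{X}_k^2.
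\label{buffer}
\end{equation}
With $S_n^Y=\sum_{k=1}^nY_k$, summing over $k$ gives the energy balance
\begin{equation}
\|\hX\|^2=S_n^Y-B_{n+1}.
\label{balance}
\end{equation}
The decoder sees only $\bW=(W_1,\dots,W_n)$. Let $M^*(n,\varepsilon)$ be the largest number of messages that can be sent in $n$ slots with average error probability at most $\varepsilon$. Here $n$ is the total blocklength, written $\hat{n}$ in \cite{SS1}. Put $C_{EG}=C_G(E[Y])$.

\begin{theo}\label{thm1}
In the above model, let $E[Y^2]<\infty$ and $0<\varepsilon<1$. For every $n\ge1$,
\begin{equation}
\log M^*(n,\varepsilon)\ge nC_{EG}-4\sqrt{\frac{nv}{\varepsilon}}-\log\frac{2}{\varepsilon},
\label{main}
\end{equation}
where $v=(\Var(Y)+2E[Y]^2+\sigma^2E[Y])/\sigma^4$. Consequently, for every $a>0$ and every constant $\hat{C}\ge0$, as $n\to\infty$,
\begin{align}
\log M^*(n,\varepsilon)&\ge nC_{EG}-\sqrt{n}(\log n)^aC_{EG}\notag\\
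&\quad+\sqrt{\frac{nV_{EG}}{2}}\,\Phi^{-1}(\varepsilon)-\frac{\sqrt{n}\,\hat{C}}{(\log(n/2))^{2a}}\notag\\
&\quad-\log n+O(1),
\label{ss}
\end{align}
where $V_{EG}=E[Y]/(E[Y]+\sigma^2)$.
\end{theo}

Inequality (\ref{ss}) is \cite[Theorem 1]{SS1}, where it is asserted for some $\hat{C}\ge0$. We have not optimized the coefficient of $\sqrt{n}$ in (\ref{main}). Its best value is given by the following supplement.

\begin{theo}\label{thm2}
In the same model, let $E[Y]>0$, $E[Y^2]<\infty$ and $0<\varepsilon<1$. As $n\to\infty$,
\begin{equation*}
\log M^*(n,\varepsilon)=nC_{EG}+\sqrt{nV^*}\,\Phi^{-1}(\varepsilon)+o(\sqrt{n}),
\end{equation*}
where
\begin{equation*}
V^*=V_G(E[Y])+\frac{\Var(Y)}{4(E[Y]+\sigma^2)^2}.
\end{equation*}
\end{theo}

The constant $V^*$ appears in the converse of Shenoy and Sharma for maximal error probability \cite[Theorem 1]{SS2}. To our knowledge, its achievability is new.

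\section{Proof of Theorem \ref{thm1}}\label{proof1}
If $E[Y]=0$, both claims follow from $M^*\ge1$, so assume $E[Y]>0$. Dividing amplitudes by $\sigma$ and energies by $\sigma^2$, we may take $\sigma=1$. Write $P=E[Y]$ and $\rho=P/(1+P)$. Then $v=\Var(Y)+2P^2+P$.

\subsection{Codebook Generation and Encoding}
Draw $M$ codewords $\bX(1),\dots,\bX(M)\in\mathbb{R}^n$ with i.i.d. $\mathcal{N}(0;P)$ entries, independently of everything else. If the message has codeword $\bX$, transmit
\begin{equation*}
\hat{X}_k=\operatorname{sgn}(X_k)\min\big\{|X_k|,\sqrt{B_k+Y_k}\big\},\quad 1\le k\le n.
\end{equation*}
This obeys (\ref{buffer}) for every codebook and every arrival sequence. Since $\hat{X}_k$ lies between $0$ and $X_k$,
\begin{equation}
\langle\bX,\hX\rangle\ge\|\hX\|^2,\qquad \|\bX-\rho\hX\|\le\|\bX\|.
\label{between}
\end{equation}

\subsection{Decoder Design}
Let $p(\cdot|\bx)$ and $q$ be the densities of $\mathcal{N}(\bx;I_n)$ and $\mathcal{N}(0;(1+P)I_n)$. Define
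\begin{align}
i(\bx;\bw)&=\log\frac{p(\bw|\bx)}{q(\bw)}\notag\\
&=nC_{EG}+\langle\bx,\bw\rangle-\tfrac12\|\bx\|^2-\tfrac{\rho}{2}\|\bw\|^2.
\label{dens}
\end{align}
Fix $t>0$ and set $\gamma=nC_{EG}-2t$. If exactly one $m$ satisfies $i(\bX(m);\bW)>\gamma$, the decoder outputs it. Otherwise we count an error. The decoder thus ignores the truncation.

\subsection{List of Error Events}
We average over the codebook, so by symmetry we may assume that message 1 is sent. Write $\bX=\bX(1)$. Substitute $\bW=\hX+\bz$ in (\ref{dens}). The terms involving $\hX$ but not $\bz$ satisfy, by (\ref{between}) and (\ref{balance}),
\begin{align*}
\langle\bX,\hX\rangle-\tfrac{\rho}{2}\|\hX\|^2&\ge(1-\tfrac{\rho}{2})\|\hX\|^2\\
&\ge(1-\tfrac{\rho}{2})S_n^Y-B_{n+1}.
\end{align*}
This gives the key inequality
\begin{equation}
i(\bX;\bW)\ge nC_{EG}+G-B_{n+1},
\label{key}
\end{equation}
where
\begin{equation*}
G=(1-\tfrac{\rho}{2})S_n^Y-\tfrac12\|\bX\|^2-\tfrac{\rho}{2}\|\bz\|^2+\langle\bX-\rho\hX,\bz\rangle.
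\end{equation*}
Hence decoding is correct unless one of the following occurs:
\begin{align*}
\mathcal{E}_0&=\{B_{n+1}\ge t\},\\
\mathcal{E}_1&=\{G\le-t\},\\
\mathcal{E}_2&=\{i(\bX(m);\bW)>\gamma\text{ for some }m\ge2\}.
\end{align*}

\subsection{Error Event $\mathcal{E}_0$}
For our encoder, $B_{k+1}=\max\{B_k+Z_k,0\}$ with $Z_k=Y_k-X_k^2$. The variable $Z_k$ is independent of $B_k$, with mean zero and variance $\Var(Y)+2P^2\le v$. Therefore
\begin{equation*}
E[B_{k+1}^2]\le E[(B_k+Z_k)^2]\le E[B_k^2]+v.
\end{equation*}
So $E[B_{n+1}^2]\le nv$, and Markov's inequality gives $\Pr(\mathcal{E}_0)\le nv/t^2$.

\subsection{Error Event $\mathcal{E}_1$}
The first three terms of $G$ are independent. Replacing $\bz$ by $-\bz$ preserves the joint law, leaves those three terms unchanged and reverses the sign of the fourth. The fourth term therefore has mean zero and is uncorrelated with the others. Using (\ref{between}) and $\rho\le P$, we get
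\begin{align*}
E[G]&=\tfrac{n}{2}\big(P-\rho(1+P)\big)=0,\\
\Var(G)&\le n\big(\Var(Y)+\tfrac12P^2+\tfrac12\rho^2+P\big)\le nv.
\end{align*}
Chebyshev's inequality gives $\Pr(\mathcal{E}_1)\le nv/t^2$.

\subsection{Error Event $\mathcal{E}_2$}
Let $m\ge2$. For every fixed $\bw$, Gaussian convolution gives $E[p(\bw|\bX(m))]=q(\bw)$, that is, $E[e^{i(\bX(m);\bw)}]=1$. As $\bX(m)$ is independent of $\bW$, Markov's inequality and the union bound give
\begin{equation}
\Pr(\mathcal{E}_2)\le(M-1)e^{-\gamma},
\label{false}
\end{equation}
whatever the law of $\bW$.

Now take $t=2\sqrt{nv/\varepsilon}$ and $M=\lceil\varepsilon e^{\gamma}/2\rceil$. The three bounds add up to at most $\varepsilon/4+\varepsilon/4+\varepsilon/2$. Some codebook therefore has average error probability at most $\varepsilon$, and $\log M\ge\gamma-\log(2/\varepsilon)$ is (\ref{main}).

The right side of (\ref{main}) exceeds that of (\ref{ss}) by at least $\sqrt{n}(\log n)^aC_{EG}-O(\sqrt{n})$. This is positive for large $n$, which proves (\ref{ss}). The same comparison applies to logarithms in base 2, since only constant factors change. \hfill$\square$

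\section{Proof of Theorem \ref{thm2}}\label{proof2}
We keep $\sigma=1$, so that
\begin{equation*}
V^*=\frac{\Var(Y)+4P+2P^2}{4(1+P)^2}.
\end{equation*}
Fix $\delta>0$ with $2\delta<\min\{\varepsilon,1-\varepsilon\}$.

\subsection{Encoding}
The codebook is as before, but we now rescale blocks of the codeword instead of truncating its symbols. By leaving one slot idle, we may assume that $n$ is even. Write $n/2=1^2+2^2+\dots+s^2+\ell$ with $0\le\ell<(s+1)^2$. List the nonzero summands in nondecreasing order, and then again in reverse order. This gives block lengths $L_1,\dots,L_r$ with sum $n$. With $L_0=0$, they satisfy
\begin{equation*}
r=O(n^{1/3}),\quad L_r=1,\quad\big|\sqrt{L_j}-\sqrt{L_{j-1}}\big|\le1.
\end{equation*}
Let $H_j$ be the energy harvested in block $j$, with $H_0=0$. Let $\bX^{(j)}$ be the $j$th block of the codeword, which is almost surely nonzero. In block $j$, transmit
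\begin{equation*}
\hX^{(j)}=\sqrt{H_{j-1}}\;\bX^{(j)}/\|\bX^{(j)}\|.
\end{equation*}
Each block spends exactly the harvest of the previous one. So (\ref{buffer}) holds, and $\|\hX\|^2=S_n^Y-Y_n$.

Put $\bD=\hX-\bX$. Its $j$th block has norm $|\sqrt{H_{j-1}}-\|\bX^{(j)}\||$, which is at most
\begin{equation*}
\big|\sqrt{H_{j-1}}-\sqrt{PL_{j-1}}\big|+\sqrt{P}+\big|\sqrt{PL_j}-\|\bX^{(j)}\|\big|.
\end{equation*}
If $A\ge0$ has mean $\mu>0$, then $|\sqrt{A}-\sqrt{\mu}|\le|A-\mu|/\sqrt{\mu}$, so $E[(\sqrt{A}-\sqrt{\mu})^2]\le\Var(A)/\mu$. Applying this to $H_{j-1}$ for $j\ge2$, and to $\|\bX^{(j)}\|^2$, gives
\begin{equation}
E\|\bD\|^2\le3r\Big(\frac{\Var(Y)}{P}+P+2P\Big)=O(n^{1/3}).
\label{dist}
\end{equation}

\subsection{Lower Bound}
Substituting $\bW=\hX+\bz$ in (\ref{dens}) now gives
\begin{align*}
i(\bX;\bW)-nC_{EG}&=\sum_{k=1}^n\frac{Y_k+2X_k\zeta_k-P\zeta_k^2}{2(1+P)}\\
&\quad-\frac{Y_n}{2(1+P)}-\frac{\|\bD\|^2}{2}-\rho\langle\bD,\bz\rangle.
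\end{align*}
The summands are i.i.d. with mean zero and variance $V^*$. By (\ref{dist}) and $E[\langle\bD,\bz\rangle^2]=E\|\bD\|^2$, the second line has expected absolute value $O(n^{1/3})=o(\sqrt{n})$. By the central limit theorem, $(i(\bX;\bW)-nC_{EG})/\sqrt{nV^*}$ tends in law to $\mathcal{N}(0;1)$.

Use the threshold decoder with $\gamma=nC_{EG}+\sqrt{nV^*}\,\Phi^{-1}(\varepsilon-2\delta)$ and $M=\lceil\delta e^{\gamma}\rceil$. The bound (\ref{false}) still applies, so the error probability is at most $\varepsilon-2\delta+o(1)+\delta$. Hence $\log M^*(n,\varepsilon)\ge\gamma+\log\delta$ for large $n$.

\subsection{Upper Bound}
Since \cite{SS2} concerns maximal error, we include a proof for average error. It combines the Verd\'u--Han argument \cite{VH} with the usual extra slot for Gaussian channels (see \cite{PPV}).

Append to the code one slot which empties the buffer and is ignored by the decoder. Changing $n$ by one is absorbed in the $o(\sqrt{n})$ term, so we may assume $\|\hX\|^2=S_n^Y$. Then
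\begin{equation*}
i(\hX;\bW)-nC_{EG}=\frac{S_n^Y+2\langle\hX,\bz\rangle-P\|\bz\|^2}{2(1+P)}.
\end{equation*}
Condition on the message and the arrivals. As $\bz$ is rotation invariant, replacing $\hX$ by $(\sqrt{Y_1},\dots,\sqrt{Y_n})$ does not change the law of the right side. For every code, its unconditional law is therefore that of
\begin{equation*}
\sum_{k=1}^n\frac{Y_k+2\sqrt{Y_k}\,\zeta_k-P\zeta_k^2}{2(1+P)},
\end{equation*}
whose summands are i.i.d. with mean zero and variance $V^*$.

Let $D_1,\dots,D_M$ be the decoding sets, and now set $\gamma=nC_{EG}+\sqrt{nV^*}\,\Phi^{-1}(\varepsilon+2\delta)$. Wherever $i(\bx;\bw)\le\gamma$ we have $p(\bw|\bx)\le e^{\gamma}q(\bw)$. With the central limit theorem, this gives
\begin{align*}
1-\varepsilon&\le\Pr\big(i(\hX;\bW)>\gamma\big)+\frac{e^{\gamma}}{M}\sum_{m=1}^M\int_{D_m}q(\bw)\,d\bw\\
&\le1-\varepsilon-2\delta+o(1)+\frac{e^{\gamma}}{M}.
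\end{align*}
Hence $\log M\le\gamma-\log\delta$ for large $n$. Letting $\delta\to0$ in the two bounds proves the theorem. \hfill$\square$

\section{Concluding Remarks}\label{conc}
For an infinite buffer and i.i.d. arrivals of finite variance, the theorem of \cite{SS1} follows from the pathwise inequality (\ref{key}), two second moments and Shannon's threshold argument. The coefficient of $\sqrt{n}$ in (\ref{main}) grows like $1/\sqrt{\varepsilon}$, as in \cite{SS2}. The bounds of \cite{FTO}, \cite{FYY} grow like $\sqrt{\log(1/\varepsilon)}$ and are better for small $\varepsilon$. Theorem \ref{thm2} gives the optimal coefficient, but without an explicit remainder.

The converse coefficient printed in the arXiv version of \cite[Eq. (26)]{FTO} has $2P^2+E[Y^2]$ where Theorem \ref{thm2} and \cite{SS2} have $P^2+4P+E[Y^2]$, for $\sigma=1$. For i.i.d. arrivals the former cannot hold as printed. Indeed, for constant $Y=P\to0$ and $\varepsilon>1/2$ it gives an upper bound of order $P$, while the achievable coefficient in \cite[Eq. (25)]{FTO} is positive and of order $\sqrt{P}$.

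We do not know whether the loss of order $n^{1/3}$ in (\ref{dist}) is needed, or what the true third order term is.

\end{document}
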